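# Stochastic Smoothing for Quantum Convex Learning: Nonsmooth Minimization at the Cost of Estimating a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many calls to a data source a quantum algorithm needs to minimize the expectation of a known convex Lipschitz loss, in $d$ dimensions and to accuracy $\epsilon$. For $d\le 1/\epsilon^2$, earlier bounds place the answer between $\Omega(\sqrt d/\epsilon)$ and $\tilde O(d/\epsilon)$. We prove that it is $\tilde\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$, the cost of estimating a single mean vector. With a $\mu$-strongly convex regularizer it is $\tilde\Theta(\min\{\sqrt{d/(\mu\epsilon)},\,1/(\mu\epsilon)\})$. No smoothness is assumed. Our algorithm, Quantum Stochastic Smoothing (QSS), smooths each sampled loss with a prox-function learned from a small classical sample.

## 1 Introduction

Support vector machines, robust regression and stochastic linear programs all minimize the expectation of a nonsmooth convex loss. Classically, accuracy $\epsilon$ takes $\Theta(1/\epsilon^2)$ samples in every dimension (Nemirovski and Yudin, 1983). Estimating the mean of a random unit vector takes the same number.

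When the data come from a simulator, or from a table that can be read in superposition, a quantum computer can run the source coherently and in reverse. A scalar mean then costs $O(1/\epsilon)$ calls (Montanaro, 2015). A mean in $\mathbb R^d$ costs $\tilde\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ calls (Cornelissen et al., 2022). Is convex minimization still as cheap as mean estimation?

Sidford and Zhang (2023) gave quantum algorithms for stochastic convex optimization and a lower bound, which match in constant dimension. Marsden et al. (2025) narrowed the gap to a factor of $\sqrt d$. For $d\le1/\epsilon^2$, with unit Lipschitz constant and diameter, the bounds are:

| Source | Calls |
|---|---|
| Classical SGD | $O(1/\epsilon^2)$ |
| Sidford and Zhang (2023) | $\tilde O(d^{3/2}/\epsilon)$ and $\tilde O(d^{5/8}/\epsilon^{3/2})$ |
| Marsden et al. (2025) | $\tilde O(d/\epsilon)$ |
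| **This paper** | $\tilde O(\sqrt d/\epsilon)$ |
| Lower bound (Sidford and Zhang, 2023) | $\Omega(\sqrt d/\epsilon)$ |

The earlier algorithms see the loss only through stochastic subgradients. We study sample complexity, where the formula of the loss is known and only the distribution is not. To our knowledge the bounds above were the best available for this question too, even for the hinge loss. They give no quantum advantage once $d\ge1/\epsilon$. We close the gap, and show that up to logarithms the advantage lasts exactly until $d\approx1/\epsilon^2$.

To make the losses differentiable, we use the stochastic smoothing of Ouyang and Gray (2012), which builds on Nesterov (2005). They write each sampled loss as a maximum, subtract a prox-function inside the maximum, and let its weight shrink over the iterations. As in their work, we obtain last-iterate guarantees with no horizon fixed in advance. The new ingredient is the prox-function, which we build from $\tilde O(\sqrt d/\epsilon)$ classical samples. With it, $O(\log(1/\epsilon))$ mean estimates suffice.

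Three other ideas are borrowed. Correcting an empirical objective by an accurate gradient is the statistical preconditioning of Shamir et al. (2014) and Hendrikx et al. (2020), who assume smoothness. Carmon et al. (2024) split a loss into a linear part and a nonnegative remainder, and control the remainder with $\tilde O(d/\epsilon)$ samples. We reduce this to $\tilde O(\sqrt d/\epsilon)$ by combining a covering argument with the stability of regularized minimizers (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009).

### 1.1 A Known Loss and a Quantum Source

We consider the composite problem
$$\min_{x\in\mathcal X}\ \Phi(x):=f(x)+g(x),\qquad f(x):=\mathbb E_{\xi\sim P}f(x,\xi),$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $P$ is an unknown distribution on a finite set of any size. Each $f(\cdot,\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$ in the Euclidean norm. The function $g$ is continuous and $\mu$-strongly convex on $\mathcal X$, with $\mu\ge0$. When $\mu=0$ we assume that $\mathcal X$ has diameter at most $D$. We write $x^*$ for a minimizer.

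Every such loss has a max form,
$$f(x,\xi)=\max_{\|w\|\le G}\big[\langle w,x\rangle-Q(w,\xi)\big],\tag{1}$$
where $Q(\cdot,\xi)$ is the convex conjugate and may equal $+\infty$.

The algorithm knows $\mathcal X$, $g$ and $f(\cdot,\cdot)$. It accesses $P$ through a unitary $U$ with
$$U|0\rangle=\sum_\xi\sqrt{P(\xi)}\,|\xi\rangle|\phi_\xi\rangle,$$
where the $|\phi_\xi\rangle$ are arbitrary unit vectors. A *call* is one use of $U$ or $U^{-1}$, possibly controlled. Only calls are counted. One call followed by a measurement gives an ordinary sample. The notation $\tilde O$ hides factors polylogarithmic in $d$ and in the inverse relative accuracy.

We use one quantum subroutine.

**Lemma 1** (Cornelissen et al., 2022; restated for this oracle by Sidford and Zhang, 2023). *Let $u$ be a known map into $\mathbb R^d$ with $\|u(\xi)\|\le G$. For $0<\eta\le G$ and $0<\delta<1/2$, one can estimate $\mathbb E_\xi u(\xi)$ to Euclidean error $\eta$, with probability at least $1-\delta$, using $(G\sqrt d/\eta)\,\mathrm{polylog}(dG/(\eta\delta))$ calls.*

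Apply it with error $\eta/2$ and $\delta=\eta^2/(8G^2)$, and project the result onto the ball of radius $G$. This gives *mean squared* error at most $\eta^2$ with $\tilde O(G\sqrt d/\eta)$ calls.

Section 2 describes the smoothing and the algorithm. Section 3 gives the rates and the matching lower bounds, and Section 4 treats two examples. Proofs are in the appendices.

## 2 Approach

### 2.1 Stochastic Smoothing with a Learned Prox-Function

With a quadratic prox-function, the smoothed version of (1) is
$$f_\gamma(x,\xi):=\max_{\|w\|\le G}\Big[\langle w,x\rangle-Q(w,\xi)-\frac\gamma2\|w\|^2\Big].\tag{2}$$

**Lemma 2** (Nesterov, 2005). *For $\gamma>0$, the function $f_\gamma(\cdot,\xi)$ is convex and differentiable. Its gradient is the unique maximizer in (2), and $f-\gamma G^2/2\le f_\gamma\le f$.*

This alone is not enough. An accelerated method applied to (2) takes about $1/\epsilon$ steps and tolerates gradient noise $\sqrt\epsilon$. That amounts to $\sqrt d/\epsilon^{3/2}$ calls, which never beats $\min\{d/\epsilon,1/\epsilon^2\}$.

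Instead we treat the maximizer, as a function of $\xi$, as the main iterate. A *rule* is a map $u$ with $\|u(\xi)\|\le G$ and $Q(u(\xi),\xi)<\infty$ for all $\xi$. Define the gap
$$B(x,w,\xi):=f(x,\xi)+Q(w,\xi)-\langle w,x\rangle\ \ge 0.$$
Any rule splits the expected loss as
$$f(x)=\langle\mathbb E_\xi u(\xi),x\rangle+\mathbb E_\xi B(x,u(\xi),\xi)+\text{const}.\tag{3}$$
Lemma 1 estimates the linear term. The second term is nonnegative, and we will need it only up to a constant factor, so a small sample suffices.

Given the current rule $u_t$, an estimate $b_t$ of its mean, and samples $\xi_1,\dots,\xi_{m_t-1}$, define
$$r_t(y,\xi):=f_{\gamma_t}(y,\xi)-\langle u_t(\xi),y\rangle,$$
$$M_t(y):=g(y)+\frac{\theta_t}2\|y-x_0\|^2+\langle b_t,y\rangle+\frac2{m_t}\sum_{i<m_t}r_t(y,\xi_i).\tag{4}$$
The model $M_t$ deliberately gives the gap term of (3) about twice its weight. Let $z_t$ minimize $M_t$ over $\mathcal X$. Our prox-function is a rescaled conjugate of the model:
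$$\omega_t(v):=\max_{y\in\mathcal X}\Big[\langle v,z_t-y\rangle-\frac{m_t}2\big(M_t(y)-M_t(z_t)\big)\Big]\ \ge0.$$
The next rule is the maximizer in the smoothed loss at $z_t$, with $\omega_t$ centered at the current rule:
$$u_{t+1}(\xi):=\arg\max_{\|w\|\le G}\Big[\langle w,z_t\rangle-Q(w,\xi)-\frac{\gamma_t}2\|w\|^2-\omega_t\big(w-u_t(\xi)\big)\Big].\tag{5}$$
This smooths heavily in directions where the model is flat, and lightly where the sample already shows a kink. The analysis rests on an equivalent description.

**Lemma 3.** *Assume $\mu+\theta_t>0$, and let*
$$y_t(\xi):=\arg\min_{y\in\mathcal X}\Big[M_t(y)+\frac2{m_t}r_t(y,\xi)\Big].\tag{6}$$
*Then $u_{t+1}(\xi)=\nabla f_{\gamma_t}(y_t(\xi),\xi)$.*

So a new point receives the gradient it would have received as a member of the sample. By symmetry, the rule performs as well on new points, in expectation, as the fitted gradients do on the sample.

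### 2.2 Quantum Stochastic Smoothing (QSS)

> **Algorithm 1: QSS**
>
> INPUT: series $\gamma_t>0$, $0<\eta_t\le G$, $\theta_t\ge0$ with $\mu+\theta_t>0$, and integers $m_t\ge1$.
>
> OUTPUT: $x_{t+1}$.
>
> [0.] Take $x_0\in\arg\min_{\mathcal X}g$, and let $u_0(\xi)$ be a subgradient of $f(\cdot,\xi)$ at $x_0$.
>
> For $t=0,1,2,\dots$
>
> [1.] Compute an estimate $b_t$ of $\mathbb E_\xi u_t(\xi)$ with mean squared error at most $\eta_t^2$.
>
> [2.] Draw fresh samples $\xi_1,\dots,\xi_{m_t}$, and form $M_t$ from the first $m_t-1$ by (4).
>
> [3.] Set $x_{t+1}\leftarrow y_t(\xi_{m_t})$, using (6).
>
> [4.] Define the rule $u_{t+1}(\xi):=\nabla f_{\gamma_t}(y_t(\xi),\xi)$.

Only Line 1 is quantum. A rule is stored as a program. Evaluating $u_t(\xi)$ means solving $t$ strongly convex problems of the form (6), one after another, from stored classical data. This needs no calls, so Lemma 1 applies to $u_t$.

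## 3 Convergence Analysis

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Delta_t$ | $\mathbb E\,B(x^*,u_t(\xi),\xi)$, over the algorithm and an independent $\xi$ |
| $\lambda_t$ | $\mu+\theta_t$ |
| $\kappa(m)$ | $84\,G^2d\ln(3m^2)/m^2$ |
| $\alpha_t$ | $(2/3)^t$ |

The first lemma explains why a small sample controls the gap term. Stability alone gives an error of order $1/(\lambda m)$, and covering alone gives about $d/m$. We use stability for large losses and covering for small ones, and obtain the product of the two.

**Lemma 4.** *Let $h$ be continuous and $\lambda$-strongly convex on $\mathcal X$, with $\lambda>0$. Let each $\ell(\cdot,\xi)$ be nonnegative, convex and $2G$-Lipschitz on $\mathbb R^d$. For i.i.d. $\xi,\xi_1,\dots,\xi_m$, let $\hat x$ minimize $h+\frac2m\sum_i\ell(\cdot,\xi_i)$ over $\mathcal X$. Then*
$$\mathbb E\,\ell(\hat x,\xi)\le\mathbb E\,\frac2m\sum_{i=1}^m\ell(\hat x,\xi_i)+\frac{\kappa(m)}\lambda.$$

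The main lemma says that each iteration halves the expected gap, up to errors that we can set.

**Lemma 5.** *For every $t\ge0$, QSS satisfies*
$$\mathbb E[\Phi(x_{t+1})-\Phi(x^*)]+2\Delta_{t+1}\le\Delta_t+2\gamma_tG^2+\frac{\theta_t}2\|x^*-x_0\|^2+\frac{\eta_t^2/2+\kappa(m_t)}{\lambda_t}.\tag{7}$$

### 3.1 How to Choose Sample Sizes $m_t$

From now on, $m_t$ is the least positive integer with $\kappa(m_t)\le\eta_t^2/2$. The last term of (7) is then at most $\eta_t^2/\lambda_t$. Moreover $m_t=\tilde O(G\sqrt d/\eta_t)$, so the classical sample costs about as much as the quantum estimate. Iteration $t$ therefore makes $\tilde O(G\sqrt d/\eta_t)$ calls.

### 3.2 Nearly Optimal Rates when $\mu=0$

**Theorem 6.** *Take $\eta_t=G\alpha_t$, $\theta_t=G\alpha_t/D$ and $\gamma_t=D\alpha_t/(4G)$. For every $t\ge0$,*
$$\mathbb E[\Phi(x_{t+1})-\Phi(x^*)]\le8GD\alpha_t,$$
*and $x_{t+1}$ is produced with $\tilde O(\sqrt d/\alpha_t)$ calls in total. Hence expected error $\epsilon\le GD$ is reached with $\tilde O(GD\sqrt d/\epsilon)$ calls.*

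After $n$ calls the error is thus $\tilde O(GD\sqrt d/n)$. None of the series depends on the target accuracy.

### 3.3 Nearly Optimal Rates under Strong Convexity

**Theorem 7.** *Let $\mu>0$. Take $\eta_t=G\sqrt{\alpha_t}$, $\theta_t=0$ and $\gamma_t=\alpha_t/(2\mu)$. For every $t\ge0$,*
$$\mathbb E[\Phi(x_{t+1})-\Phi(x^*)]\le\frac{8G^2\alpha_t}\mu,$$
*and $x_{t+1}$ is produced with $\tilde O(\sqrt{d/\alpha_t})$ calls in total. Hence expected error $\epsilon\le G^2/\mu$ is reached with $\tilde O\big(G\sqrt{d/(\mu\epsilon)}\big)$ calls.*

The error after $n$ calls is now $\tilde O(G^2d/(\mu n^2))$, although the loss is both stochastic and nonsmooth.

### 3.4 Matching Lower Bounds

Lower bounds of the following kind are due to Cornelissen et al. (2022) and Sidford and Zhang (2023). We include a short proof in our model, by the adversary method of Ambainis (2002).

**Theorem 8.** *There are linear $G$-Lipschitz losses on which every algorithm making at most $n\ge1$ calls has worst-case expected error at least*

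*(a) $\frac{GD}{256}\min\{\sqrt d/n,\,1/\sqrt n\}$, when $g=0$ and $\mathcal X$ is a ball of diameter $D$ (for $n\ge d$, also when $\mathcal X$ is an axis-parallel cube of diameter $D$);*

*(b) $\frac{G^2}{2048\mu}\min\{d/n^2,\,1/n\}$, when $g=\frac\mu2\|x\|^2$ and $\mathcal X=\mathbb R^d$.*

QSS attains the first term of each minimum up to logarithms. Regularized empirical minimization attains the second with classical samples (Shalev-Shwartz et al., 2009). This determines the sample complexity in every dimension, and shows that linear losses are already the hardest.

## 4 Examples

### 4.1 Hinge Loss Classification

Let $\xi=ls$, for a feature vector $\|s\|\le1$ and a label $l=\pm1$. The loss is $f(x,\xi)=\max_{0\le a\le1}a(1-\langle\xi,x\rangle)$, so $G=1$. Rules have the form $u_t(\xi)=-a_t(\xi)\xi$. For $\xi\ne0$, Line 4 becomes
$$a_{t+1}(\xi)=\min\Big\{1,\ \frac{(1-\langle\xi,y_t(\xi)\rangle)_+}{\gamma_t\|\xi\|^2}\Big\}.$$
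This is the support-vector weight that $\xi$ would get if it joined the current sample.

With $g=\frac\mu2\|x\|^2$, Theorem 7 trains an SVM with $\tilde O(\sqrt{d/(\mu\epsilon)})$ calls. On the unit ball with $g=0$, Theorem 6 gives $\tilde O(\sqrt d/\epsilon)$. The gradient of the loss at the origin is $-\xi$, so the quantum oracle for per-sample subgradients is itself a source. For the hinge loss, our bounds therefore also count subgradient queries.

### 4.2 Stochastic Submodular Minimization

Let each $F(\cdot,\xi)$ be a submodular function on subsets of $\{1,\dots,d\}$, with values in $[-1,1]$ and $F(\emptyset,\xi)=0$. We seek a set minimizing $\mathbb E_\xi F(S,\xi)$.

The Lovász extension has the form (1), with the maximum taken over the base polytope. Minimizing its expectation over $[0,1]^d$ is equivalent to the set problem, and thresholding a point at a uniformly random level preserves its value in expectation (Lovász, 1983). The positive entries of a base sum to at most $1$ and the negative entries to at least $-2$. So $G\le3$ and $D=\sqrt d$.

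Theorem 6 finds a set with expected error $\epsilon$ using $\tilde O(d/\epsilon)$ calls. The bound of Marsden et al. (2025) gives $\tilde O(d^{3/2}/\epsilon)$ here, and SGD gives $O(d/\epsilon^2)$. The hard losses of Theorem 8(a) are modular, so $\Omega(d/\epsilon)$ calls are necessary for $\epsilon<1/256$.

## 5 Conclusions and Future Work

With coherent access to the source, minimizing a known convex Lipschitz loss costs as many calls as estimating one mean, up to logarithmic factors. The reduction behind this result is classical and works with any mean estimator.

The result concerns calls to the source. Each evaluation of a rule solves several convex programs, and we claim no saving in gate count. QSS also uses the formula of the loss, so it does not close the gap for general losses seen only through black-box subgradients. Both questions remain, as does the extension to losses whose Lipschitz constants have only a bounded second moment.

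## Appendix A. Proof of Lemma 3

Fix $\xi$ and drop the index $t$. Put $y=y(\xi)$ and $w^+=\nabla f_\gamma(y,\xi)$. Since $r(\cdot,\xi)$ is differentiable, the optimality condition of (6) says that $y$ also minimizes $\frac m2M+\langle w^+-u(\xi),\cdot\rangle$ over $\mathcal X$. Hence, for every $w$,
$$\omega(w-u(\xi))\ge\langle w-u(\xi),z-y\rangle-\tfrac m2\big(M(y)-M(z)\big),$$
with equality at $w=w^+$.

The objective in (5) is therefore at most $\langle w,y\rangle-Q(w,\xi)-\frac\gamma2\|w\|^2$ plus a constant, with equality at $w^+$. By Lemma 2, $w^+$ is the unique maximizer of this upper bound. So it is the unique maximizer in (5). ∎

## Appendix B. Proof of Lemma 4

We use a standard stability fact. *If $H_1,H_2$ are $\lambda$-strongly convex on $\mathcal X$ and $H_1-H_2$ is $K$-Lipschitz, then their minimizers $p_1,p_2$ satisfy $\|p_1-p_2\|\le K/\lambda$.* Indeed,
$$\lambda\|p_1-p_2\|^2\le[H_1(p_2)-H_1(p_1)]+[H_2(p_1)-H_2(p_2)]\le K\|p_1-p_2\|.$$

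Put $\tau=16G^2/(\lambda m)$ and $\varphi=\min\{\ell,2\tau\}$, so that $\ell=\varphi+(\ell-2\tau)_+$.

**Large losses.** Let $\hat x'$ be the minimizer after $\xi_i$ is replaced by $\xi$. The two objectives differ by an $(8G/m)$-Lipschitz function. Hence $\|\hat x-\hat x'\|\le8G/(\lambda m)$, and $\ell(\hat x',\xi_i)\le\ell(\hat x,\xi_i)+\tau$. The pairs $(\hat x,\xi)$ and $(\hat x',\xi_i)$ have the same law. So for each $i$,
$$\mathbb E\,(\ell(\hat x,\xi)-2\tau)_+\le\mathbb E\,(\ell(\hat x,\xi_i)-\tau)_+.\tag{8}$$

**Small losses.** The sample term of the objective is $4G$-Lipschitz. So $\hat x$ lies in the ball of radius $R=4G/\lambda$ around $\arg\min_{\mathcal X}h$, and this ball does not depend on the sample. Take an $(R/m^2)$-net $\mathcal N$ of it with $|\mathcal N|\le(3m^2)^d$. Define
$$Z(x):=\mathbb E_\xi\varphi(x,\xi)-\frac3{2m}\sum_{i=1}^m\varphi(x,\xi_i).$$
For $s\in[0,1]$ we have $e^{-3s/4}\le2^{-s}\le1-s/2$. Taking $s=\varphi/(2\tau)$ gives, for fixed $x$,
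$$\mathbb E\exp\Big(-\frac{3\varphi(x,\xi_i)}{8\tau}\Big)\le\exp\Big(-\frac{\mathbb E_\xi\varphi(x,\xi)}{4\tau}\Big).$$
By independence, $\mathbb E\exp(mZ(x)/(4\tau))\le1$. Summing over the net and applying Jensen's inequality gives $\mathbb E\max_{\mathcal N}Z\le(4\tau/m)\ln|\mathcal N|$. Since $Z$ is $5G$-Lipschitz,
$$\mathbb E\,Z(\hat x)\le\frac{64G^2d\ln(3m^2)}{\lambda m^2}+\frac{20G^2}{\lambda m^2}\le\frac{\kappa(m)}\lambda.\tag{9}$$

**Combining.** For every $s\ge0$,
$$\tfrac32\min\{s,2\tau\}+(s-\tau)_+\le2s,$$
as one checks on $[0,\tau]$, $[\tau,2\tau]$ and $[2\tau,\infty)$. Average (8) over $i$, add (9), and apply this inequality to each $s=\ell(\hat x,\xi_i)$. ∎

## Appendix C. Proof of Lemma 5

Condition on everything up to and including Line 1 of iteration $t$, and drop the index $t$. The rule $u$ and the vector $b$ are then fixed, while $\xi_1,\dots,\xi_m$ are i.i.d. Write $\hat x=x_{t+1}$, $u^+=u_{t+1}$, $\bar u=\mathbb E_\xi u(\xi)$ and $\Phi_\gamma=\mathbb E_\xi f_\gamma(\cdot,\xi)+g$.

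For $\|w\|\le G$ with $Q(w,\xi)<\infty$, define the smoothed gap
$$B_\gamma(x,w,\xi):=f_\gamma(x,\xi)+Q(w,\xi)+\frac\gamma2\|w\|^2-\langle w,x\rangle.$$
By (2) and Lemma 2, $B_\gamma\ge0$ and $|B_\gamma-B|\le\gamma G^2/2$. Also,
$$B_\gamma(x,\nabla f_\gamma(y,\xi),\xi)=f_\gamma(x,\xi)-f_\gamma(y,\xi)-\langle\nabla f_\gamma(y,\xi),x-y\rangle.\tag{10}$$

Set
$$\ell(y,\xi):=B_\gamma(y,u(\xi),\xi),\qquad L(y):=\mathbb E_\xi\ell(y,\xi),\qquad h(y):=g(y)+\frac\theta2\|y-x_0\|^2+\langle b,y\rangle.$$
The function $\ell(\cdot,\xi)$ is nonnegative, convex, differentiable and $2G$-Lipschitz. It differs from $r(\cdot,\xi)$ by a term independent of $y$. So $\hat x$ is the unique minimizer of $h+\frac2m\sum_{i=1}^m\ell(\cdot,\xi_i)$ over $\mathcal X$, and Lemma 4 applies.

**Step 1: optimality.** The point $\hat x$ also minimizes the $\lambda$-strongly convex function $h+\langle\frac2m\sum_i\nabla\ell(\hat x,\xi_i),\cdot\rangle$ over $\mathcal X$. The linearization error of $\ell(\cdot,\xi_i)$ equals that of $f_\gamma(\cdot,\xi_i)$, which is given by (10). Therefore
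$$\begin{aligned}h(x^*)+\frac2m\sum_i\ell(x^*,\xi_i)\ \ge\ &h(\hat x)+\frac2m\sum_i\ell(\hat x,\xi_i)+\frac\lambda2\|x^*-\hat x\|^2\\&+\frac2m\sum_iB_\gamma\big(x^*,\nabla f_\gamma(\hat x,\xi_i),\xi_i\big).\end{aligned}\tag{11}$$

**Step 2: symmetry.** The point $\hat x$ is a symmetric function of the $m$ samples, so all terms of the last sum have the same expectation. For $i=m$ we have $\nabla f_\gamma(\hat x,\xi_m)=u^+(\xi_m)$. The map $u^+$ depends only on $\xi_1,\dots,\xi_{m-1}$, so it is independent of $\xi_m$. The common expectation is thus
$$\Delta^+:=\mathbb E\,B_\gamma(x^*,u^+(\xi),\xi),$$
with $\xi$ independent of the sample.

**Step 3: generalization.** Take expectations in (11) and apply Lemma 4:
$$h(x^*)+2L(x^*)\ge\mathbb E[h(\hat x)+L(\hat x)]-\frac{\kappa(m)}\lambda+\frac\lambda2\mathbb E\|x^*-\hat x\|^2+2\Delta^+.$$
Up to an additive constant,
$$h+L=\Phi_\gamma+\frac\theta2\|\cdot-x_0\|^2+\langle b-\bar u,\cdot\rangle.$$
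We drop the nonnegative term $\frac\theta2\|\hat x-x_0\|^2$ and use
$$\langle b-\bar u,x^*-\hat x\rangle\le\frac{\|b-\bar u\|^2}{2\lambda}+\frac\lambda2\|x^*-\hat x\|^2.$$
This gives
$$\mathbb E\,\Phi_\gamma(\hat x)-\Phi_\gamma(x^*)+2\Delta^+\le L(x^*)+\frac\theta2\|x^*-x_0\|^2+\frac{\|b-\bar u\|^2/2+\kappa(m)}\lambda.$$

**Step 4: removing the smoothing.** Replacing $\Phi_\gamma$ by $\Phi$ costs at most $\gamma G^2/2$. Replacing $B_\gamma$ by $B$ costs at most $\gamma G^2$ in $2\Delta^+$ and $\gamma G^2/2$ in $L(x^*)$. The total is $2\gamma G^2$. Finally, remove the conditioning and use $\mathbb E\|b-\bar u\|^2\le\eta^2$. ∎

## Appendix D. Proof of Theorems 6 and 7

Put $C=GD$ for Theorem 6 and $C=G^2/\mu$ for Theorem 7. In the first case $\|x^*-x_0\|\le D$. In the second, the stability fact of Appendix B, applied to $\Phi$ and $g$, gives $\|x^*-x_0\|\le G/\mu$. Since $u_0(\xi)$ is a subgradient at $x_0$,
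$$B(x^*,u_0(\xi),\xi)=f(x^*,\xi)-f(x_0,\xi)-\langle u_0(\xi),x^*-x_0\rangle\le2G\|x^*-x_0\|.$$
So $\Delta_0\le2C$ in both cases.

In Theorem 6, the three error terms of (7) are at most $C\alpha_t/2$, $C\alpha_t/2$ and $C\alpha_t$. In Theorem 7 they are at most $C\alpha_t$, $0$ and $C\alpha_t$. Either way,
$$\mathbb E[\Phi(x_{t+1})-\Phi(x^*)]+2\Delta_{t+1}\le\Delta_t+2C\alpha_t.$$
Both terms on the left are nonnegative. If $\Delta_t\le6C\alpha_t$, then $\Delta_{t+1}\le4C\alpha_t=6C\alpha_{t+1}$. By induction this bound holds for all $t$, and the expected error is at most $8C\alpha_t$.

By Section 3.1, iteration $s$ makes $\tilde O(G\sqrt d/\eta_s)$ calls. The $\eta_s$ decrease geometrically, so iterations $0,\dots,t$ make $\tilde O(G\sqrt d/\eta_t)$ calls in total. ∎

## Appendix E. Proof of Theorem 8

**The instances.** Put $k=\min\{d,n\}$ and $\beta=k/(16n)$. A sample is a pair $(j,s)\in\{1,\dots,k\}\times\{\pm1\}$, with loss $-Gsx_j$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma(j,s)=(1+\beta\sigma_js)/(2k)$. Then
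$$f(x)=-\frac{G\beta}k\sum_{j\le k}\sigma_jx_j.$$
The source is $U_\sigma=R_\sigma W$. Here $W$ prepares the uniform superposition over all $(j,s)$. On the subspace with index $j$, the unitary $R_\sigma$ rotates the $s$-qubit toward $s=+1$ by the angle $\sigma_j\vartheta$, where $\vartheta=\frac12\arcsin\beta$. Measuring $U_\sigma|0\rangle$ gives $P_\sigma$.

**Progress per call.** Defer all measurements, so that the algorithm's state $\psi_\sigma$ is pure. Let $\sigma^j$ be $\sigma$ with entry $j$ flipped, and let $\Pi_j$ project the index register onto $j$.

Only the steps $R_\sigma^{\pm1}$, controlled or not, can change $\langle\psi_\sigma,\psi_{\sigma^j}\rangle$. These operators commute with $\Pi_j$. For $\sigma$ and $\sigma^j$ they agree on the kernel of $\Pi_j$, and on its range they differ by at most $2\sin\vartheta\le2\beta$ in norm. One call thus changes the inner product by at most
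$$2\beta\|\Pi_j\psi_\sigma\|\,\|\Pi_j\psi_{\sigma^j}\|\le\beta\big(\|\Pi_j\psi_\sigma\|^2+\|\Pi_j\psi_{\sigma^j}\|^2\big).$$
For uniformly random $(\sigma,j)$, the right side has mean $2\beta/k$. After $n$ calls,
$$\mathbb E\,\mathrm{Re}\langle\psi_\sigma,\psi_{\sigma^j}\rangle\ge1-\frac{2\beta n}k=\frac78.$$

The total variation distance between the outputs under $\sigma$ and $\sigma^j$ is at most $(2-2\,\mathrm{Re}\langle\psi_\sigma,\psi_{\sigma^j}\rangle)^{1/2}$. By Jensen's inequality its mean is at most $1/2$. The probabilities of the events $\{\sigma_jx_j\le0\}$ under $\sigma$ and $\{\sigma_jx_j\ge0\}$ under $\sigma^j$ sum to at least one minus this distance. So the number $N$ of indices $j\le k$ with $\sigma_jx_j\le0$ satisfies $\mathbb EN\ge k/4$.

**Part (a).** Translating $\mathcal X$ does not change the error for linear losses, so we center it at the origin. On the ball, Cauchy–Schwarz gives
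$$\sum_{j\le k}\sigma_jx_j\le\frac D2\sqrt{k-N}\le\frac D2\sqrt k\Big(1-\frac N{2k}\Big),$$
while the optimum is $D\sqrt k/2$. The expected error is at least $GD\beta/(16\sqrt k)=GD\sqrt k/(256n)$.

On the cube, with $k=d$, each of the $N$ indices adds at least $(G\beta/d)\cdot D/(2\sqrt d)$ to the error. The expected error is at least $GD\sqrt d/(128n)$.

**Part (b).** The error is $\frac\mu2\|x-x^*\|^2$, where $x_j^*=G\beta\sigma_j/(\mu k)$ for $j\le k$. Its expectation is at least
$$\frac k4\cdot\frac{G^2\beta^2}{2\mu k^2}=\frac{G^2k}{2048\,\mu n^2}.$$

In each case, some $\sigma$ is at least as bad as the average. ∎
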